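# Selective Obfuscation from a Single Counting Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the two main theorems of Zhang and Conitzer on selective obfuscation: uniform convergence of fidelity, and subadditivity of joint complexity. The original proofs invoke the VC theorem and the generalized Sauer's lemma. Ours invoke neither. We bound the number of label patterns by a slowly growing exponential, which a short induction gives directly. Subadditivity then follows from one count, and uniform convergence from one identity and Markov's inequality. The argument also sharpens the subadditivity bound, and we show that the one remaining logarithm is necessary.

## 1 Introduction

Suppose a hospital wants to share patient records. Before doing so, it replaces each record by one of $k$ representative records. Diagnostic rules should usually give the same answer on the representative as on the original, and rules that detect a sensitive attribute should not. The hospital chooses its replacement scheme by trying candidates on a sample, and needs to know whether the outcome will carry over to future patients.

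Zhang and Conitzer [16] call such a scheme an *obfuscation*, and call the probability that a classifier's answer survives it the *fidelity*. They answer the hospital's question with two theorems. The first bounds the sample size in terms of a joint complexity $d_{\mathrm J}$ of the obfuscations and classifiers. The second bounds $d_{\mathrm J}$ in terms of the two classes separately. Each proof passes its main step to a classical theorem. In this paper we prove both results from the definitions.

### 1.1 Our Results

Let $\mathcal O$ be a class of obfuscations and $\mathcal C$ a class of binary classifiers.

**Theorem 1.1** (Uniform Convergence of Fidelity – informal version)**.** *A sample of size $O((d_{\mathrm J}\log(1/\varepsilon)+\log(1/\delta))/\varepsilon^2)$ estimates all fidelities to within $\varepsilon$, except with probability $\delta$.*

**Theorem 1.2** (Subadditivity of Joint Complexity – informal version)**.** *If each obfuscation uses at most $k$ representatives, then*
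$$d_{\mathrm J}(\mathcal O,\mathcal C)=O\big(k+d_{\mathrm{VC}}(\mathcal C)+d_{\mathrm N}(\mathcal O)\log k\big),$$
*where $d_{\mathrm{VC}}$ and $d_{\mathrm N}$ denote the VC and Natarajan dimensions.*

In [16], both dimensions are multiplied by $\log(d_{\mathrm N}+d_{\mathrm{VC}}+k)$, so Theorem 1.2 is stronger than the original.

Both proofs compare a number of label patterns with an exponential: the $2^n$ subsets of a shattered set in one case, and the reciprocal of a tail probability in the other. Neither comparison needs the number of patterns to grow polynomially. An exponential with a smaller base suffices. Such a bound passes through the induction by a single multiplication, and it makes the final inequality linear in the unknown.

### 1.2 Related Work

The proof of subadditivity in [16] combines the generalized Sauer's lemma [7, 9] with a product family, a compatibility lemma, and a union bound for a random subset. The last three can be replaced by a direct count, as is standard for composed classes [1, 3] and for comparisons between multiclass dimensions [2]. We use that count too. With it, the shortest route we know from the literature has four further steps:

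1. derive a recursion by deleting one point;
2. solve it as a binomial sum, using Pascal's identity;
3. bound the sum by a polynomial in $n$;
4. solve an inequality of the form $n\le a+b\ln n$.

The usual proof of the VC theorem contains the same four steps. One can merge steps 2 and 3 by inducting on a cruder polynomial, but step 4 remains, and this introduces a $\log d$ that Theorem 1.1 does not allow. Our proofs keep only step 1.

That recursion is classical [9, 11, 12, 14]. Our counting inequality is not a new estimate either: it follows from the binomial bound, and in the binary case it is an intermediate line of step 3. The saving comes from proving it directly and using it with a parameter that does not depend on $n$. Sharper multiclass counts, in terms of a different dimension, are now available [6], but we have no need of them.

For uniform convergence, the second sample goes back to Vapnik and Chervonenkis [14]. The shortest treatment we know applies Jensen's inequality to an exponential moment, inserts random signs, conditions on both samples, and uses a sub-Gaussian maximal inequality. Portier [10] gives a recent version. That paper and Catoni's [4] are the closest to our argument, since both also sum over patterns and exchange paired sample points. We replace their exponential by a product of linear factors, a device borrowed from betting-based concentration bounds [8, 15]. The relevant expectation can then be computed exactly, so Jensen's inequality, the random signs and the maximal inequality all drop out. What remains is the second sample, Markov's inequality, and one scalar estimate.

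Finally, longer arguments remove the factor $\log(1/\varepsilon)$ from the VC theorem [13]. We prove the rate stated in [16].

## 2 A Motivating Example

We illustrate the method on the running example of [16]. Data points lie in the plane, classifiers are half-planes, and an obfuscation cuts the plane into $k$ horizontal strips and sends each strip to a representative.

### 2.1 Measuring Complexity by Shattering

Fix a space $X$, a nonempty class $\mathcal O$ of maps $o:X\to X$, and a nonempty class $\mathcal C$ of maps $c:X\to\{0,1\}$. We identify sets with their indicator functions. For a class $F$ of functions, $F|_A$ denotes its set of restrictions to $A$, which we call *patterns*.

**Definition 2.1** (Natarajan and VC Dimension)**.** A class $F$ of functions with values in $Y$ *shatters* a finite set $A$ if there are two-element sets $Y_x\subseteq Y$ such that $\prod_{x\in A}Y_x\subseteq F|_A$. The *Natarajan dimension* $d_{\mathrm N}(F)$, or simply the dimension, is the supremum of the sizes of shattered sets. For $Y=\{0,1\}$ it is the *VC dimension* $d_{\mathrm{VC}}(F)$.

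**Definition 2.2** (Joint Complexity [16])**.** The *stable set* of $(o,c)$ is $s(o,c)=\{x\mid c(x)=c(o(x))\}$. Write $\mathcal S$ for the family of stable sets with $o\in\mathcal O$ and $c\in\mathcal C$. The *joint complexity* is $d_{\mathrm J}(\mathcal O,\mathcal C)=d_{\mathrm{VC}}(\mathcal S)$.

### 2.2 Joint Complexity Given an Exponential Count

The following lemma is our only combinatorial tool. It is proved, along with all later statements, in Appendix A.

**Lemma 2.1** (Exponential Count)**.** *Let $|Y|=k$, and let $F\subseteq Y^n$ have dimension at most $d$, where $d\ge0$. For every $0<t\le1$,*
$$|F|\le t^{-d}\Big(1+\tbinom k2t\Big)^n.$$

Take $t=1/(2k^2)$, or $t=1/4$ when $k=2$. Since $(5/4)^3<2$, we get
$$|F|\le(2k^2)^d\,2^{n/3},\qquad\text{and}\qquad |F|\le4^d\,2^{n/3}\ \text{ when }k=2.\tag{1}$$

In the example, a stable set is determined by the two binary functions $c$ and $c\circ o$. Half-planes have VC dimension 3. The functions $c\circ o$ have VC dimension at most $k$: among $k+1$ points ordered by height, two consecutive ones share a strip, so their labels cannot alternate. If $\mathcal S$ shatters $n$ points, then (1) gives
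$$2^n\le 4^3\,2^{n/3}\cdot4^k\,2^{n/3}.$$
Hence $d_{\mathrm J}\le6(k+3)$. The bound obtained for this example in [16] is $O(k\log^2k)$.

## 3 Uniform Convergence of Fidelity

Fix a distribution $\mathcal D$ on $X$. As is implicit in [16] and in the VC theorem used there, the events under discussion are assumed to be measurable.

**Definition 3.1** (Fidelity [16])**.** Let $s=s(o,c)$, and let $x=(x_1,\dots,x_m)$ be a sample. The *fidelity* and *empirical fidelity* of $(o,c)$ are
$$\mathrm{fid}(o,c)=\mathcal D(s),\qquad \widehat{\mathrm{fid}}_x(o,c)=\frac1m\sum_{i=1}^m s(x_i).$$

**Theorem 3.1** (Uniform Convergence of Fidelity)**.** *Let $d=d_{\mathrm J}(\mathcal O,\mathcal C)$ be finite, and let $\varepsilon,\delta\in(0,1)$. Then*
$$\Pr_{x\sim\mathcal D^m}\Big[\exists\, o\in\mathcal O,\ c\in\mathcal C:\ \big|\mathrm{fid}(o,c)-\widehat{\mathrm{fid}}_x(o,c)\big|>\varepsilon\Big]\le2\,(4/\varepsilon)^{2d}\,e^{-m\varepsilon^2/8}.$$
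*In particular, this probability is at most $\delta$ whenever*
$$m\ge\frac{16\,d\ln(4/\varepsilon)+8\ln(2/\delta)}{\varepsilon^2}.$$

For $\varepsilon,\delta\le1/2$, the threshold is at most $48(d\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon^2$. This is Theorem 3.1 of [16], with $C=48$.

The formula in [16] has to be read with $\varepsilon$ and $\delta$ bounded away from 1, because it tends to zero as both tend to 1, while one sample point need not suffice. For instance, let $\mathcal D$ be uniform on $[0,1]$, let $c$ be the indicator of $(1/2,1]$, and let $o_z$ fix $z$ and send every other point $x$ to $1-c(x)$. The stable sets are the singletons, so $d=1$, and every one-point sample has deviation 1.

## 4 Bounding the Joint Complexity

We now apply the count of Section 2.2 to arbitrary classes.

**Definition 4.1** (Natarajan Dimension of Obfuscation Classes [16])**.** Call $\mathcal O$ *$k$-ary* if each of its members takes at most $k$ values. A map $f:X\to[k]$ is *induced* by $o$ if $f(x)=f(x')$ holds exactly when $o(x)=o(x')$. Let $\mathcal I$ be the class of all maps induced by members of $\mathcal O$, and put $d_{\mathrm N}(\mathcal O)=d_{\mathrm N}(\mathcal I)$.

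This includes the setting of [16], where each obfuscation takes exactly $k$ values.

**Theorem 4.1** (Subadditivity of Joint Complexity)**.** *Let $\mathcal O$ be $k$-ary, and write $d_{\mathrm N}=d_{\mathrm N}(\mathcal O)$ and $d_{\mathrm{VC}}=d_{\mathrm{VC}}(\mathcal C)$. Then*
$$d_{\mathrm J}(\mathcal O,\mathcal C)\le3k+6\,d_{\mathrm{VC}}+3\,d_{\mathrm N}\log_2(2k^2).$$

Unless both dimensions vanish, $\log_2(d_{\mathrm N}+d_{\mathrm{VC}}+k)\ge\max\{1,\log_2k\}$. So in every case the right-hand side is at most
$$3k+9\,(d_{\mathrm N}+d_{\mathrm{VC}})\log_2(d_{\mathrm N}+d_{\mathrm{VC}}+k),$$
which gives Theorem 4.1 of [16].

## 5 A Further Application of the Counting Inequality

One may ask whether subadditivity holds with no logarithm at all. Applying Lemma 2.1 to a product of copies of an example of Daniely et al. [5] shows that it does not. This result is not used in the two main proofs.

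**Proposition 5.1** (Necessity of the Logarithm)**.** *For every power of two $k\ge2$, there are a $k$-ary class $\mathcal O$ and a class $\mathcal C$ with*
$$d_{\mathrm J}(\mathcal O,\mathcal C)\ge\tfrac17\big(k+d_{\mathrm N}(\mathcal O)+d_{\mathrm{VC}}(\mathcal C)\big)\log_2k.$$

## 6 Conclusion and Future Research

Both guarantees for selective obfuscation follow from one inequality, used with $t$ of order $1/k^2$ for joint complexity and of order $\varepsilon^2$ for uniform convergence. In each bound, the logarithm multiplying the dimension is $\log(1/t)$. The first logarithm is necessary and the second is not [13]. We do not know whether the second can be removed by an equally short argument.

## Broader Impact

This work makes existing guarantees easier to verify and gives them explicit constants. The guarantees concern only the classifiers in $\mathcal C$, and should not be read as protection against a user who chooses a classifier outside that class.

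## A Omitted Proofs

*Proof of Lemma 2.1.* We induct on $n$. For $n=0$ we have $|F|\le1\le t^{-d}$. For $n\ge1$ and $a\in Y$, let $F_a=\{w\in Y^{n-1}\mid (w,a)\in F\}$. Then
$$|F|=\sum_a|F_a|\le\Big|\bigcup_aF_a\Big|+\sum_{\{a,b\}}|F_a\cap F_b|,$$
where the last sum is over pairs of distinct labels. Indeed, a word lying in exactly $j\ge1$ of the sets $F_a$ is counted $j$ times on the left and $1+\binom j2\ge j$ times on the right.

The union has dimension at most $d$. Each nonempty $F_a\cap F_b$ has dimension at most $d-1$, since adding the last coordinate to a set it shatters gives a set shattered by $F$. By induction,
$$|F|\le\Big(t^{-d}+\tbinom k2t^{-(d-1)}\Big)\Big(1+\tbinom k2t\Big)^{n-1}=t^{-d}\Big(1+\tbinom k2t\Big)^n.\qquad\square$$

*Proof of Theorem 3.1.* Draw $x,y\sim\mathcal D^m$ independently. Let $F$ be the set of patterns $(p,q)=((s(x_i))_i,(s(y_i))_i)$ with $s\in\mathcal S$. As a subset of $\{0,1\}^{2m}$, it has dimension at most $d$, because shattered coordinates must carry distinct points. For $\lambda=\pm\varepsilon/2$, define the sum of positive terms
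$$Z_\lambda=\sum_{(p,q)\in F}\ \prod_{i=1}^m\big(1+\lambda(p_i-q_i)\big),$$
and put $Z=Z_{\varepsilon/2}+Z_{-\varepsilon/2}$.

We first compute the mean. Expanding the products gives
$$Z_\lambda=\sum_{I\subseteq[m]}\lambda^{|I|}\sum_{(p,q)\in F}\ \prod_{i\in I}(p_i-q_i).$$
If $j\in I$, then exchanging $x_j$ and $y_j$ preserves the distribution of $(x,y)$ and negates the inner sum. So only $I=\emptyset$ contributes to the mean, and $\mathbb E Z_\lambda=\mathbb E|F|$. Lemma 2.1 with $t=\varepsilon^2/16$, together with $1+t\le e^t$, now gives
$$\mathbb EZ\le2\,(4/\varepsilon)^{2d}\,e^{m\varepsilon^2/8}.\tag{2}$$

Next, fix a sample $x$ on which some stable set $s$ deviates by more than $\varepsilon$. Put $u_i=s(x_i)-\mathcal D(s)\in[-1,1]$, and choose the sign of $\lambda$ so that $\lambda\sum_iu_i>m\varepsilon^2/2$. Keep only the term of $Z_\lambda$ given by the pattern of $s$. Since the $y_i$ are independent,
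$$\mathbb E_yZ\ge\prod_{i=1}^m(1+\lambda u_i)\ge\exp\Big(\lambda\sum_{i=1}^m u_i-m\lambda^2\Big)\ge e^{m\varepsilon^2/4}.$$
The middle step uses $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, which holds because the difference vanishes at $0$ and has derivative $v(1+2v)/(1+v)$.

By Markov's inequality applied to $\mathbb E_yZ$, such samples $x$ have probability at most $e^{-m\varepsilon^2/4}\,\mathbb EZ$. The theorem follows from (2). $\square$

*Proof of Theorem 4.1.* We may assume that both dimensions are finite. If $f$ is induced by $o$, then $c\circ o=\beta\circ f$ for some $\beta:[k]\to\{0,1\}$. Every stable set therefore has the form $\{x\mid c(x)=\beta(f(x))\}$, with $c\in\mathcal C$, $f\in\mathcal I$, and one of $2^k$ maps $\beta$. If $\mathcal S$ shatters a set $A$ of size $n$, then by (1),
$$2^n=\big|\mathcal S|_A\big|\le2^k\cdot\big|\mathcal C|_A\big|\cdot\big|\mathcal I|_A\big|\le2^k\cdot4^{d_{\mathrm{VC}}}\,2^{n/3}\cdot(2k^2)^{d_{\mathrm N}}\,2^{n/3}.$$
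Taking logarithms gives $n/3\le k+2d_{\mathrm{VC}}+d_{\mathrm N}\log_2(2k^2)$. $\square$

*Proof of Proposition 5.1.* Write $k=2^r$ and $\ell=\lceil\log_2k!\rceil\ge k/2$. Let $R$ be the power set of $[r]$, and let $X=([\ell]\times[r])\sqcup R$. For each $T=(T_1,\dots,T_\ell)\in R^\ell$, let $o_T$ fix every point of $R$, and set
$$o_T(j,i)=\begin{cases}T_j&\text{if }i\in T_j,\\ \emptyset&\text{otherwise.}\end{cases}$$
These maps form $\mathcal O$, and each takes exactly $k$ values. Let $\mathcal C$ consist of the single classifier that is 0 at the point $\emptyset\in R$ and 1 elsewhere, so that $d_{\mathrm{VC}}(\mathcal C)=0$. The point $(j,i)$ is stable exactly when $i\in T_j$. Hence $d_{\mathrm J}\ge\ell r$.

Regarded as a class of maps into $R$, the family $\mathcal O$ shatters at most $\ell$ points. A shattered set contains no point of $R$, since those points are fixed. It also contains no two points $(j,i)$ and $(j,i')$: one of the two labels at $(j,i)$ is nonempty, and that label determines $T_j$, and hence the label at $(j,i')$.

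The class $\mathcal I$ is the union of the $k!$ classes $\pi\circ\mathcal O$, over bijections $\pi:R\to[k]$. Suppose it shatters $n$ points. The $2^n$ witnessing patterns take two labels at each point, so they are covered by $k!$ binary classes of dimension at most $\ell$. By (1),
$$2^n\le k!\,4^\ell\,2^{n/3}\le2^{3\ell+n/3},$$
and so $n\le5\ell$. Thus $k+d_{\mathrm N}(\mathcal O)+d_{\mathrm{VC}}(\mathcal C)\le7\ell$, while $d_{\mathrm J}\ge\ell\log_2k$. $\square$
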